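# CONSISTENCY OF CONDITIONAL U-STATISTICS FOR ABSOLUTELY REGULAR PROCESSES: A CORRECTED THEOREM AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harel and Puri stated that a general class of conditional U-statistics is consistent in $\mathcal L_r$ for absolutely regular observations. As printed, their theorem is false. We add two conditions on the weights, show that neither can be omitted, and prove the corrected theorem by comparing a sparse random subsample with an independent sample. The proof needs no Hoeffding decomposition, mixing covariance inequality, coupling theorem or mixing rate. Their results for window, nearest neighbor and kernel weights follow under the original conditions on the smoothing parameters, and so does Bayes risk consistency.

*Key words and phrases:* Conditional U-statistics, universal consistency, absolute regularity, random subsampling, Bayes risk.

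## 1. Introduction

Conditional U-statistics, due to Stute (1991), estimate the mean of a function of several responses given their covariates. For a single response they reduce to local averages such as the Nadaraya–Watson estimate.

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be random vectors in $\mathbb R^d\times\mathbb R^s$ with common law $H(dx,dy)=F(dx)Q(x,dy)$. Throughout, the sequence is absolutely regular:

$$
\beta(\ell)=\sup_{j\ge1}E\Big\{\sup_{A\in\sigma(Z_i,\,i\ge j+\ell)}|P(A\mid Z_1,\dots,Z_j)-P(A)|\Big\}\downarrow0. \tag{1.1}
$$

As in Harel and Puri (2004), the $Y_i$ are conditionally independent given the sequence $(X_i)$, with laws $Q(X_i,\cdot)$.

Fix $k\ge1$ and $r\ge1$. Let $I_n$ be the set of $k$-tuples $\alpha$ of distinct elements of $\{1,\dots,n\}$. Write $\mathbf X_\alpha=(X_{\alpha_1},\dots,X_{\alpha_k})$, and define $\mathbf Y_\alpha$ likewise. A Borel function $h$ belongs to $\mathcal L_r^*$ if

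$$
h^*=\sup_n\max_{\alpha\in I_n}|h(\mathbf Y_\alpha)|
$$

has a finite $r$-th moment. The function to be estimated is

$$
m(\mathbf x)=\int h(\mathbf y)\prod_{j=1}^kQ(x_j,dy_j). \tag{1.2}
$$

By conditional independence, it is a version of $E[h(Y_1,\dots,Y_k)\mid (X_1,\dots,X_k)=\mathbf x]$. The estimates have the form

$$
m_n(\mathbf x)=\sum_{\alpha\in I_n}W_{\alpha,n}(\mathbf x)h(\mathbf Y_\alpha). \tag{1.3}
$$

Let $\mu$ be the law of $(X_1,\dots,X_k)$, and let $\mathbf X=(X_1^0,\dots,X_k^0)$ have law $\mu$ and be independent of the observations. The question is whether $m_n(\mathbf X)\to m(\mathbf X)$ in $\mathcal L_r$ for every $h\in\mathcal L_r^*$.

Stute (1994) proved universal consistency for independent observations. Harel and Puri (1996) studied kernel weights under absolute regularity. Theorem 2.1 of Harel and Puri (2004) asserts consistency for general weights, under conditions (i) and (ii) below and the rate $\sum_\ell\ell\beta(\ell)^{1-1/r}<\infty$. Elharfaoui *et al.* (2011) took up the nonstationary case. The 2004 argument applies the Hoeffding decomposition and bounds its terms by an inequality of Yoshihara (1976), distinguishing the possible orderings of the indices.

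**That theorem cannot be proved as printed**, because Example 2.1 below contradicts it. We prove its conclusion, for the same class of functions $h$, under two further conditions on the weights. Neither condition can be omitted, and neither adds a hypothesis to the window, nearest neighbor or kernel theorems of that paper. The mixing rate is dropped everywhere. We do not discuss almost sure convergence.

The idea is that a U-statistic is the average of its values on the subsamples of any fixed size $N\ge k$. If $N/n$ is small, most gaps in a random subsample are long, and its members can be replaced one at a time by independent copies. After integration over $\mathbf x$, each observation has influence $O(1/N)$. The total cost is therefore an *average* of mixing coefficients, which tends to zero. What remains is a variance bound for independent data.

The closest earlier idea we know is that of Nobel and Dembo (1993), who transfer uniform laws for ordinary averages from independent to absolutely regular sequences without a rate. Averaging over subsamples and counting overlaps go back to Hoeffding (1961, 1948). Our Lindeberg-type replacement does the work of the coupling of Berbee (1979); compare Barrera and Gobet (2021, Lemma 2.10). The small influence of one observation on an $L_1$ error was exploited by Devroye (1991), and for mixing data by McDonald *et al.* (2015). The representation of $m_n$ as a ratio is taken from Stute (1991) and Harel and Puri (2004). Our contribution is the combination in Lemma 4.1, together with the correction.

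Section 2 contains the statements and counterexamples, Section 3 the application to discrimination, and Section 4 the proofs.

## 2. Assumptions and main results

Write $F^k$ for the $k$-fold product of $F$. The first two assumptions are those of Harel and Puri (2004), in the sense explained in Remark 2.1.

(i) There are Borel functions $V_n:\mathbb R^{dk}\times\mathbb R^{dk}\to[0,\infty)$ such that, with $0/0=0$,

$$
W_{\alpha,n}(\mathbf x)=V_n(\mathbf x,\mathbf X_\alpha)\Big/\sum_{\gamma\in I_n}V_n(\mathbf x,\mathbf X_\gamma).
$$

(ii) There is a real Borel function $w$, positive $\mu$-a.e., such that for every bounded Borel function $q$,

$$
\int q(\mathbf z)V_n(\mathbf X,\mathbf z)F^k(d\mathbf z)\to q(\mathbf X)w(\mathbf X)\quad\text{in probability.}
$$

The next two are the added assumptions. For nonempty $J\subset\{1,\dots,k\}$ put

$$
V_{n,J}(\mathbf x,\mathbf z_J)=\int V_n(\mathbf x,\mathbf z)\prod_{j\notin J}F(dz_j),\qquad
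\delta_n(\mathbf x)=\max_{J}\,n^{-|J|}\int V_{n,J}(\mathbf x,\cdot)^2\,dF^{|J|}.
$$

(iii) $\delta_n(\mathbf X)\to0$ in probability.

(iv) There are a $\sigma$-finite measure $\lambda$ with $\mu\ll\lambda$ and a constant $C$ such that

$$
\int V_n(\mathbf x,\mathbf z)\lambda(d\mathbf x)\le C\quad\text{for all } n \text{ and }\mathbf z.
$$

Condition (iii) is the general form of the bandwidth condition $nh_n^d\to\infty$. Condition (iv) bounds the total influence of one tuple, in the spirit of Stone (1977). For a smoothing kernel it follows from integrability.

*Remark 2.1.* Harel and Puri assume that $F$ has a density $f$. They state (ii) as a pointwise limit with $w=\tilde f\int V$, where $\tilde f(\mathbf x)=\prod_jf(x_j)$ and $V$ is integrable. They do not specify the admissible $\mathbf x$.

If every $\mathbf x$ were meant, the choice $q=1_{\{\mathbf x\}}$ would force $\int V=0$. Allowing this would admit $V_n\equiv1/n$, for which $m_n$ ignores $\mathbf x$. Their proof uses the limit for $\mu$-almost every $\mathbf x$, divides by $\int V$, and needs $V_n\ge0$ for Jensen's inequality. We read their hypotheses accordingly.

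So read, they imply (i) and (ii). They also imply that $\mu$ has a density, as one sees by taking $q$ to be the indicator of a Lebesgue null set.

**THEOREM 2.1.** *Let $h\in\mathcal L_r^*$. If* (1.1) *and* (i)–(iv) *hold, then*

$$
E\int|m_n(\mathbf x)-m(\mathbf x)|^r\mu(d\mathbf x)\to0. \tag{2.1}
$$

Both counterexamples use the following process. Let $X_1,X_2$ be independent and uniform on $[0,1]$. For $i\ge3$, an independent fair coin decides whether $X_i$ equals $X_{i-2}$ or is a fresh uniform variable. Put $Y_i=X_i$.

This sequence is stationary. It forgets its past once both the odd and the even subsequence have been redrawn, so $\beta(\ell)$ decays geometrically. The rate condition of Harel and Puri thus holds for every $r>1$.

*Example 2.1 (condition* (iii) *cannot be omitted).* Take $k=1$, $h(y)=y$ and

$$
V_n(x,z)=\frac1n+\frac{n^2}{2}1_{[|x-z|\le n^{-2}]}.
$$

Define the weights by (i). Lebesgue's differentiation theorem gives (ii) almost everywhere, with $w=f$ and $V=\frac12 1_{[-1,1]}$. Condition (iv) holds with $\lambda=\mu$ and $C=2$.

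Outside an event of probability at most $2/n$, no observation lies within $n^{-2}$ of $\mathbf X$, and then $m_n(\mathbf X)$ is the sample mean $\bar Y_n$. Since $m(\mathbf X)=\mathbf X$ is uniform and independent of $\bar Y_n$,

$$
E|m_n(\mathbf X)-m(\mathbf X)|\ge E|\bar Y_n-\mathbf X|-\frac2n\ge\frac14-\frac2n.
$$

Hence (2.1) fails. This disproves Theorem 2.1 of Harel and Puri (2004).

*Example 2.2 (condition* (iv) *cannot be omitted).* Take $k=2$ and $h(y_1,y_2)=1_{[y_1=y_2]}$. Then $\mu=F^2$ and $m=0$ $\mu$-a.e. With $|\cdot|$ denoting the maximum norm here and below, put

$$
V_n(\mathbf x,\mathbf z)=\frac n4\,1_{[|\mathbf x-\mathbf z|\le n^{-1/2}]}+n^4\,1_{[z_1=z_2]}.
$$

The second term vanishes $F^2$-a.e. Thus (ii) holds with $w=\tilde f$, and $\delta_n\le n^{-1/2}$ gives (iii).

The pairs with $X_i\ne X_j$ contribute at most $n^3$ to the denominator in (i). With probability tending to one, some pair has $X_i=X_j$ and contributes at least $n^4$. Therefore $m_n(\mathbf X)\to1$ in probability. Aaronson *et al.* (1996) use null sets of $F^2$ in a similar way.

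The next three theorems contain Theorems 2.2–2.4 of Harel and Puri (2004), by Remark 2.1. In each we assume (1.1), that $h\in\mathcal L_r^*$, and that $\mu$ has a density. Conditions (ii)–(iv) are not assumed.

**THEOREM 2.2.** *Let $h_n\to0$ and $nh_n^d\to\infty$. Then* (2.1) *holds for the window weights, given by* (i) *with $V_n(\mathbf x,\mathbf z)=1_{[|\mathbf x-\mathbf z|\le h_n]}$.*

The nearest neighbor weights are $W_{\alpha,n}(\mathbf x)=k_n^{-k}$ if, for every $j$, $X_{\alpha_j}$ is one of the $k_n$ observations nearest to $x_j$, and $0$ otherwise. Ties may be broken in any way. The factor $k_n^{-d}$ printed in the 2004 paper should read $k_n^{-k}$.

**THEOREM 2.3.** *Let $k_n\to\infty$ and $k_n/n\to0$. Then* (2.1) *holds for the nearest neighbor weights.*

**THEOREM 2.4.** *Let $K\ge0$, $\int K=1$, $h_n\to0$ and $nh_n^d\to\infty$. Then* (2.1) *holds for the kernel weights, given by* (i) *with $V_n(\mathbf x,\mathbf z)=\prod_jh_n^{-d}K((x_j-z_j)/h_n)$.*

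## 3. Application to Bayes risk consistency in discrimination

We recall the consequence drawn by Stute (1994) and by Harel and Puri (2004). Suppose that $h$ takes values in $\{1,\dots,M\}$. Let $(\mathbf X,\mathbf Y)$ be an independent copy of the first $k$ observations, and suppose that $h(\mathbf Y)$ is to be predicted from $\mathbf X$.

Define $m^j$ and $m_n^j$ by (1.2) and (1.3) with $1_{[h=j]}$ in place of $h$. The Bayes risk is $L^*=1-E\max_jm^j(\mathbf X)$. Let $g_n(\mathbf x)$ be the least $j$ maximizing $m_n^j(\mathbf x)$, and put $L_n=P(g_n(\mathbf X)\ne h(\mathbf Y))$.

**THEOREM 3.1.** *Under the assumptions of any of Theorems* 2.1–2.4, *$L_n\to L^*$.*

PROOF. By the definition of $g_n$,

$$
0\le L_n-L^*=E\big[\max_jm^j(\mathbf X)-m^{g_n(\mathbf X)}(\mathbf X)\big]\le2\sum_{j=1}^ME|m_n^j(\mathbf X)-m^j(\mathbf X)|\to0.\qquad\square
$$

*Remark 3.1.* Conditional independence serves only to identify (1.2) with a conditional expectation, so it is unnecessary for $k=1$. In that case the results cover the hidden Markov model $X_i=\Psi(Y_i)+\epsilon_i$. Here $(Y_i)$ is any stationary absolutely regular chain, and the errors are i.i.d., have a density, and are independent of the chain. For $k\ge2$, this model need not satisfy the conditional independence assumption.

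## 4. Proofs of the theorems

In the three lemmas, $|h|\le1$ and the functions $V_n\ge0$ satisfy (ii)–(iv). Fix $n\ge k$. For a list $\zeta$ of $N$ points $(z_i,y_i)$, where $k\le N\le n$, put

$$
T[\zeta](\mathbf x)=\frac1{|I_N|}\sum_{\alpha\in I_N}h(\mathbf y_\alpha)V_n(\mathbf x,\mathbf z_\alpha).
$$

The same $V_n$ is used whatever the length of the list. Let $Z_1^*,Z_2^*,\dots$ be i.i.d. with law $H$, independent of everything else. Set

$$
U_n(h,\cdot)=T[Z_1,\dots,Z_n],\qquad U^*_{n,N}=T[Z_1^*,\dots,Z_N^*],
$$

$$
\theta_n(\mathbf x)=EU^*_{n,N}(\mathbf x)=\int m(\mathbf z)V_n(\mathbf x,\mathbf z)F^k(d\mathbf z).
$$

By (iv) and Fubini's theorem, $T[\zeta]$ and $\theta_n$ have norm at most $C$ in $L_1(\lambda)$. We compare the two errors

$$
e_n(\mathbf x)=E|U_n(h,\mathbf x)-\theta_n(\mathbf x)|,\qquad e^*_{n,N}(\mathbf x)=E|U^*_{n,N}(\mathbf x)-\theta_n(\mathbf x)|.
$$

**LEMMA 4.1.** *For every integer $\ell\ge1$,*

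$$
\int(e_n-e^*_{n,N})^+\,d\lambda\le2kC\Big(\beta(\ell)+\frac{\ell N}{n}\Big). \tag{4.1}
$$

PROOF. Let $A=\{e_n>e^*_{n,N}\}$ and $\Phi(\zeta)=\int_A|T[\zeta]-\theta_n|\,d\lambda$. The left side of (4.1) equals

$$
E\Phi(Z_1,\dots,Z_n)-E\Phi(Z_1^*,\dots,Z_N^*).
$$

A given index occurs in a fraction $k/N$ of the tuples in $I_N$. By (iv), changing one entry of a list of length $N$ therefore changes $\Phi$ by at most $2kC/N$.

Fix $S=\{i_1<\dots<i_N\}\subset\{1,\dots,n\}$ and write $Z_S=(Z_{i_1},\dots,Z_{i_N})$. Put

$$
a_j=E\Phi(Z_{i_1},\dots,Z_{i_j},Z^*_{j+1},\dots,Z^*_N),\qquad 0\le j\le N.
$$

Then $a_1=a_0$. To compare $a_j$ with $a_{j-1}$ for $j\ge2$, condition on $Z_1,\dots,Z_{i_{j-1}}$ and $Z^*_{j+1},\dots,Z^*_N$. The same function of the $j$-th entry is then integrated against $P(Z_{i_j}\in\cdot\mid Z_1,\dots,Z_{i_{j-1}})$ in one case and against $H$ in the other.

This function has oscillation at most $2kC/N$. By (1.1), the expected total variation distance between the two laws is at most $\beta(i_j-i_{j-1})$. Summing over $j$ gives

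$$
E\Phi(Z_S)-E\Phi(Z_1^*,\dots,Z_N^*)\le\frac{2kC}{N}\sum_{j=2}^N\beta(i_j-i_{j-1}). \tag{4.2}
$$

Now average over all $N$-element sets $S$. Every tuple in $I_n$ lies in equally many of them, so the average of $T[Z_S]$ is $T[Z_1,\dots,Z_n]$. By the triangle inequality, the average of $\Phi(Z_S)$ is at least $\Phi(Z_1,\dots,Z_n)$.

The sum in (4.2) is at most $N\beta(\ell)$ plus the number of pairs in $S$ at distance less than $\ell$. There are at most $n\ell$ such pairs in $\{1,\dots,n\}$, and each lies in a fraction at most $(N/n)^2$ of the sets $S$. The average of the sum is thus at most $N\beta(\ell)+\ell N^2/n$, which proves (4.1). $\square$

**LEMMA 4.2.** *We have $e^*_{n,N}(\mathbf x)^2\le(1+kn/N)^k\,\delta_n(\mathbf x)$.*

PROOF. We may assume $\delta_n(\mathbf x)<\infty$. The left side is at most the variance of $U^*_{n,N}(\mathbf x)$, which is the average covariance of the terms indexed by $\alpha,\gamma\in I_N$. Disjoint tuples contribute zero.

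Suppose that $\alpha$ and $\gamma$ share exactly $j\ge1$ indices, in positions $J$ of $\alpha$ and $J'$ of $\gamma$. The two terms have the same mean, so their covariance is at most $E[V_n(\mathbf x,\mathbf X^*_\alpha)V_n(\mathbf x,\mathbf X^*_\gamma)]$. Integrating out the unshared variables and applying the Cauchy–Schwarz inequality bounds this by

$$
\|V_{n,J}(\mathbf x,\cdot)\|_{L_2(F^j)}\,\|V_{n,J'}(\mathbf x,\cdot)\|_{L_2(F^j)}\le n^j\delta_n(\mathbf x).
$$

The fraction of pairs $(\alpha,\gamma)$ sharing $j$ indices is at most $\binom kj(k/N)^j$. Sum over $j$. $\square$

**LEMMA 4.3.** *We have*

$$
U_n(h,\mathbf X)\to w(\mathbf X)m(\mathbf X)\quad\textit{in probability.} \tag{4.3}
$$

PROOF. By (iii), there are $\varepsilon_n\in(0,1]$ with $\varepsilon_n\to0$ and $P(\delta_n(\mathbf X)>\varepsilon_n)\to0$. Take

$$
N=\max\big(k,\lceil n\varepsilon_n^{1/(2k)}\rceil\big),\qquad \ell=\lceil\sqrt{n/N}\,\rceil.
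$$

Then $(1+kn/N)^k\varepsilon_n\to0$, so Lemma 4.2 gives $e^*_{n,N}(\mathbf X)\to0$ in probability. Also $\ell\to\infty$ and $\ell N/n\to0$, so the right side of (4.1) tends to zero. Since $\mu$ is finite and $\mu\ll\lambda$, it follows that $e_n(\mathbf X)\to0$ in probability.

As $\mathbf X$ is independent of the sample, Markov's inequality gives, for every $\eta>0$,

$$
P(|U_n(h,\mathbf X)-\theta_n(\mathbf X)|>\eta)\le E\min(1,e_n(\mathbf X)/\eta)\to0.
$$

Finally, $\theta_n(\mathbf X)\to w(\mathbf X)m(\mathbf X)$ in probability, by (ii) with $q=m$. $\square$

**Proof of Theorem 2.1.** First let $h$ be bounded. By (i) and Lemma 4.3,

$$
m_n(\mathbf X)=U_n(h,\mathbf X)/U_n(1,\mathbf X)\to m(\mathbf X)\quad\text{in probability.}
$$

Since $|m_n|\le\sup|h|$, the convergence holds in $\mathcal L_r$.

For general $h$, pass to $h1_{[|h|\le\tau]}$. The weights are nonnegative with sum at most one, so this changes $m_n(\mathbf X)$ by at most $h^*1_{[h^*>\tau]}$. By the conditional Jensen inequality, it changes $m(\mathbf X)$ by at most $\|h^*1_{[h^*>\tau]}\|_r$ in $\mathcal L_r$. Hence

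$$
\limsup_n\|m_n(\mathbf X)-m(\mathbf X)\|_r\le2\|h^*1_{[h^*>\tau]}\|_r,
$$

and the right side tends to zero as $\tau\to\infty$. $\square$

In the remaining proofs $\mu$ has a density. Then $F$ has a density $f$, we have $\tilde f>0$ $\mu$-a.e., and consequently $\mu\ll F^k$.

**Proofs of Theorems 2.2 and 2.4.** Window weights are the case $K=2^{-d}1_{[-1,1]^d}$ of Theorem 2.4. By the preceding proof, it suffices to establish (4.3) for $|h|\le1$ with $w=\tilde f$.

We use the approximate identity theorem (Folland (1999), Theorem 8.14): if $G,\varphi\in L_1(\mathbb R^D)$, then $t^{-D}G(\cdot/t)*\varphi\to(\int G)\varphi$ in $L_1$ as $t\downarrow0$.

First replace $K$ by $\min(K,\tau)$, whose integral we denote by $a_\tau>0$. Put $K_n=h_n^{-d}\min(K(\cdot/h_n),\tau)$ and $f_n=K_n*f$. Condition (iv) holds with Lebesgue measure and $C=1$. The approximate identity theorem, applied to $q\tilde f$, gives (ii) with $w=a_\tau^k\tilde f$. It also shows that each $f_n(X_i^0)$ is bounded in probability. Since $\int K_n(x-z)^2F(dz)\le\tau h_n^{-d}f_n(x)$,

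$$
\delta_n(\mathbf x)\le\max_{1\le j\le k}\Big(\frac{\tau}{nh_n^d}\Big)^j\prod_{i=1}^k(1+f_n(x_i))^2.
$$

This gives (iii). By Lemma 4.3, the statistic $U_n^\tau$ built from the truncated kernel satisfies $U_n^\tau(h,\mathbf X)\to a_\tau^k\tilde f(\mathbf X)m(\mathbf X)$ in probability.

For every sample and every $n$,

$$
\int|U_n(h,\mathbf x)-U_n^\tau(h,\mathbf x)|\,d\mathbf x\le1-a_\tau^k.
$$

As $\tau\to\infty$ we have $a_\tau\to1$. Since $\mu$ has a density, $U_n(h,\mathbf X)-U_n^\tau(h,\mathbf X)\to0$ in probability, uniformly in $n$. This proves (4.3) for $K$. $\square$

**Proof of Theorem 2.3.** The weights are nonnegative with sum at most one. By linearity and the truncation of $h$ used above, it suffices to prove convergence in probability for $0\le h\le1$.

For $0<p<1$, let $B_p(x)$ be the smallest closed ball centered at $x$ with $F$-measure $p$. It exists because $F$ has a density, and its radius is a Lipschitz function of $x$. The cone argument of Stone (1977) gives a constant $c_d$ such that

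$$
F\{x:z\in B_p(x)\}\le c_d\,p\quad\text{for all }z. \tag{4.4}
$$

To see this, cover the unit sphere by $c_d$ Borel sets of diameter at most one, and translate the cones they generate to have apex $z$. If $x,x'$ lie in one cone and $|x'-z|\le|x-z|$, the triangle inequality gives $|x'-x|\le|x-z|$. So if $z\in B_p(x)$, the part of that cone within distance $|x-z|$ of $z$ lies in $B_p(x)$ and has measure at most $p$. Within each cone these parts are nested, so their union has measure at most $p$. This proves (4.4).

Fix $t>0$. For large $n$ put $p=tk_n/n$ and

$$
V_n(\mathbf x,\mathbf z)=p^{-k}\prod_{j=1}^k1_{[z_j\in B_p(x_j)]}.
$$

By (4.4), condition (iv) holds with $\lambda=F^k$. Condition (iii) holds because $\delta_n=\max_{1\le j\le k}(tk_n)^{-j}$.

For (ii), note that the balls shrink to their centers on the support of $F$. Hence $\int q(\mathbf z)V_n(\cdot,\mathbf z)F^k(d\mathbf z)\to q$ in $L_1(F^k)$ for bounded continuous $q$. By (iv), these averaging operators are uniformly bounded on $L_1(F^k)$, so the convergence extends to all $q\in L_1(F^k)$. Thus (ii) holds with $w=1$, and Lemma 4.3 yields

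$$
R_n(t):=k_n^{-k}\sum_{\alpha\in I_n}h(\mathbf Y_\alpha)\prod_{j=1}^k1_{[X_{\alpha_j}\in B_p(X_j^0)]}\to t^km(\mathbf X)\quad\text{in probability.}
$$

The case $k=1$, $h=1$ shows that the number of observations in $B_p(X_j^0)$, divided by $k_n$, tends to $t$ in probability. With probability tending to one, every observation in this ball is therefore among the $k_n$ nearest if $t<1$, and the ball contains all $k_n$ nearest if $t>1$. Consequently, for $t<1<t'$,

$$
P\big(R_n(t)\le m_n(\mathbf X)\le R_n(t')\big)\to1.
$$

Let $t\uparrow1$ and $t'\downarrow1$. $\square$
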